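# Quickest Search and Learning Over Correlated Sequences: A Counterexample and an Elementary Proof of the Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an unlimited row of data sequences, each drawn from one of two known distributions, with labels that form a Markov chain with an unknown kernel. Heydari and Tajer proposed a strategy that finds an abnormal sequence while estimating the kernel. Their main theorem asserts that it is asymptotically pointwise optimal. This paper shows that the assertion is false in general, whether the Fisher matrices in their switching rule depend on the parameter alone or are conditioned on the past. It then replaces the switching rule of the estimation phase, keeps the rest of the strategy, and proves the asserted conclusion against all competitors. The proof is elementary. It assumes distinct densities, a continuous positive prior, and a condition on the costs that is weaker than the original one.**

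***Index Terms*—Asymptotic pointwise optimality, controlled sensing, hidden Markov model, quickest search, sequential estimation.**

## I. Introduction

Quickest search seeks an abnormal data stream among many with as few measurements as possible. It was studied for independent streams in [2] and for streams coupled by a known Markov kernel in [3]. Heydari and Tajer [1] let the kernel be unknown and charge for detection errors, estimation errors, and delay. Their main result [1, Theorem 6] states that a two-phase strategy is asymptotically no more costly than any other.

The only proof we know of is the original one. It combines three preceding theorems and invokes the stopping theory of [4], the Bernstein–von Mises theorem, and the consistency of maximum likelihood (ML). **We do not prove that theorem as printed, because it is false.** The lower bound [1, Eq. (87)] treats the information in a sample as determined by the action, stay or switch. In fact, it also depends on what is already known about the current sequence. Section VII gives a competitor that exploits this.

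We prove the same conclusion after replacing one component, the switching rule used for estimation. The argument has three stages.

1. A drift inequality shows that the search takes negligible time.
2. Cutting time into blocks identifies the best rate of estimation and a rule that attains it.
3. The arithmetic–geometric mean inequality gives optimality.

The probabilistic tools are the law of large numbers and the inequalities of Markov, Doob, Azuma–Hoeffding, and Pinsker. No result of [1] is used.

Several ingredients have precedents. Pointwise optimality and the final balancing step come from Bickel and Yahav [4], and were extended to a choice of experiments in [5] and [6]. Choosing a design from a pilot sample goes back at least to [7]. The closest work on the design problem is [8], which approximates the best Fisher information about a scalar parameter of a partially observed process by finite-memory policies. The advantage of adapting the length of each visit is known for independent coins [9].

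The lemmas also adapt known ideas. Derivative bounds for hidden Markov likelihoods appear in [10] and [11], and moment estimators for known emission laws in [12]. Posterior normality through a local quadratic expansion is Le Cam's method [13]; see [14] for uncontrolled hidden Markov models. Drift arguments for logarithms of posterior probabilities are standard in active testing [15].

Section II states the problem, and Section III describes the posterior under arbitrary sampling. Sections IV–VI carry out the three stages. Section VII gives the counterexample, and Section VIII concludes.

## II. Model and Formulation

### A. Data Model

The parameter $\epsilon=(\epsilon_0,\epsilon_1)$ has prior density $g$ on $[0,1]^2$. Given $\epsilon$, the labels $\mathsf T_i\in\{0,1\}$ form a Markov chain with $\mathsf T_0=0$ and
$$\mathbb P(\mathsf T_i=1\mid \mathsf T_{i-1}=j,\epsilon)=\epsilon_j .$$
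Given the labels, all samples are independent, and those of sequence $i\ge1$ have distribution $F_{\mathsf T_i}$ with density $f_{\mathsf T_i}$. The supply of sequences is unlimited, as the asymptotics of [1, Appendix E] also require.

### B. Sampling Model

Sample $Y_t$ comes from sequence $s_t$, where $s_1=1$ and $s_{t+1}\in\{s_t,s_t+1\}$. Randomization uses independent uniform variables $U_t$, and $\mathcal F_t$ is generated by $(U_u,Y_u)_{u\le t}$. A *switching rule* chooses $s_{t+1}$ from $\mathcal F_t$ and $U_{t+1}$. A *strategy* adds a stopping time $\tau$, a declared sequence, and an estimate $\hat\epsilon$. All of these may depend on the costs. For the analysis, sampling continues after $\tau$.

Let $\tilde\epsilon(t)$ be a maximum a posteriori (MAP) estimate, and put
$$\pi^i_t=\mathbb P(\mathsf T_i=1\mid\mathcal F_t),\qquad \pi_t=\pi_t^{s_t},\qquad R_t=\operatorname{tr}\operatorname{Cov}(\epsilon\mid\mathcal F_t).$$

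### C. Problem Formulation

A strategy $\Phi$ that declares sequence $i$ pays
$$\mathscr C_\Phi=c_{\rm d}(1-\pi^i_\tau)+c_{\rm e}\,\mathbb E[|\epsilon-\hat\epsilon|^2\mid\mathcal F_\tau]+c_{\rm s}\tau .\tag{1}$$
The index $i$ must lie in $\mathcal S(\tau,T)$, the set of sequences sampled in the last $T\ge1$ steps. Put $c_{\rm sd}=c_{\rm s}/c_{\rm d}$, $c_{\rm se}=c_{\rm s}/c_{\rm e}$, and $N=c_{\rm se}^{-1/2}$.

For a switching rule $\psi$, the strategy $\Phi(\psi)$ stops at the first $t$ with
$$\frac{1-\max_{i\in\mathcal S(t,T)}\pi_t^i}{c_{\rm sd}}+\frac{N^2R_t}{t+1}\le1 .\tag{2}$$
It reports the maximizing index and the posterior mean. It follows $\psi$ when $N^2R_t>t+1$. At all other times it follows the *search rule*:
$$\text{switch if and only if}\quad \pi_t<\tilde q_t:=\tilde\epsilon_0(t)(1-\pi_t)+\tilde\epsilon_1(t)\pi_t .\tag{3}$$
Its *learning time* is $\nu_\psi=\min\{t:N^2R_t\le t+1\}$.

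The strategy of [1] is $\Phi(\psi_{\rm e})$. The rule $\psi_{\rm e}$ switches with probability $p^*(\hat\epsilon_{\rm ML}(t))$, where
$$p^*(\theta)=\arg\min_{p\in[0,1]}\operatorname{tr}\big[(p\,\mathcal I^1(\theta)+(1-p)\,\mathcal I^0(\theta))^{-1}\big].\tag{4}$$
Here $\mathcal I^0$ and $\mathcal I^1$ are the Fisher matrices of the next sample after staying and after switching.

We call $\Phi$ *optimal* if, for every competing strategy $\hat\Phi$ and every $\Delta>0$,
$$\mathbb P\big(\mathscr C_\Phi\le(1+\Delta)\mathscr C_{\hat\Phi}\big)\to1 .\tag{5}$$
Theorem 6 of [1] asserts (5) for $\Phi(\psi_{\rm e})$ when $c_{\rm sd},c_{\rm se}\to0$ and $c_{\rm se}=O(c_{\rm sd})$.

### D. Assumptions

Throughout the paper we assume the following.

1. $d:=\int|f_1-f_0|>0$.
2. $g$ is continuous and positive on $[0,1]^2$.
3. $N\to\infty$, $c_{\rm sd}\to0$, and $\log(1/c_{\rm sd})=o(N)$.

The first two are assumed in [1]. The third covers the regime of [1], in which $\log(1/c_{\rm sd})\le2\log N+O(1)$.

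The symbols $O_P$ and $o_P$ refer to the joint law of $\epsilon$ and the data. By dominated convergence, it suffices to prove such bounds for each fixed $\epsilon\in(0,1)^2$. Positive constants $c,C$ may depend on $\epsilon$, locally uniformly, but never on $N$ or the switching rule. *Uniformly* means uniformly over $t\le bN$, for each fixed $b$.

## III. Inference Under Arbitrary Sampling

The lemmas of this section hold for every switching rule. Their proofs are in Appendix A.

Let $\ell_t(\theta)$ be the log-likelihood of the first $t$ samples. Let $\xi_u$ be the gradient at $\epsilon$ of the contribution of sample $u$, and $\zeta_i$ that of the entire visit to sequence $i$. Put
$$S_t=\sum_{u\le t}\xi_u,\qquad J_t=\sum_{u\le t}\xi_u\xi_u^\top .$$

**Lemma 1 (Derivatives):** On each compact subset of $(0,1)^2$:

(a) The contribution to $\ell_t$ of any run of samples from one sequence has derivatives of orders one to three bounded by $C$.

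(b) Let $L^j$ be the likelihood of samples $u+1,\dots,u+m$ given $\mathsf T_{s_{u+1}}=j$. If label $j$ has positive posterior probability at time $u+m$, then $|\nabla(\ell_{u+m}-\ell_u)-\nabla\log L^j|\le C$.

Moreover, uniformly, $S_t=O_P(\sqrt N)$ and
$$J_t=-\nabla^2\ell_t(\epsilon)+O_P(\sqrt N)=\sum_{i<s_t}\zeta_i\zeta_i^\top+O_P(\sqrt N).\tag{6}$$

Next, fix a set $B$ with $F_1(B)\ne F_0(B)$. The bounded function
$$Z(y)=\frac{\mathbb 1_B(y)-F_0(B)}{F_1(B)-F_0(B)}$$
has mean $j$ under $F_j$. It yields a simple estimator that controls the tails of the posterior.

**Lemma 2 (Concentration):** There is an estimator $\check\epsilon(k)$, computed from the first sample of each of sequences $1,\dots,k$, such that
$$|\check\epsilon(k)-\epsilon|=O_P(k^{-1/2}),\qquad \sup_{t:\,s_t\ge k}\mathbb E\big[|\check\epsilon(k)-\epsilon|^6\mid\mathcal F_t\big]=O_P(k^{-3}).$$
For fixed $a>0$, the ML and MAP estimates equal $\epsilon+o_P(1)$, uniformly over times with $s_t\ge aN$.

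For a positive semidefinite $2\times2$ matrix $M$, let $\Gamma(M)=1/\operatorname{tr}M^{-1}$, with $\Gamma(M)=0$ if $M$ is singular. This function is continuous, monotone, and homogeneous of degree one. By (6), uniformly,
$$\Gamma(J_t)\le \operatorname{tr}J_t\le Cs_t+o_P(N).\tag{7}$$

**Lemma 3 (Posterior Variance):**

(a) For every stopping time $\nu\le bN$, we have $1/R_\nu\le\Gamma(J_\nu)+o_P(N)$.

(b) For fixed $a>0$, we have $1/R_t=\Gamma(J_t)+o_P(N)$, uniformly over times with $s_t\ge aN$.

## IV. Emphasis on Detection

Once the kernel has been learned, finding an abnormal sequence adds nothing to the leading term of the cost.

**Theorem 1:** If $\nu_\psi=O_P(N)$, then $\Phi(\psi)$ stops at time $\nu_\psi+o_P(N)$, and
$$\mathscr C_{\Phi(\psi)}/c_{\rm s}=2\nu_\psi+o_P(N).$$

*Proof:* Under (3), a regularized version of $-\log(1-\pi_t)$ gains a fixed amount per sample on average. It only has to climb to about $\log(1/c_{\rm sd})=o(N)$. Appendix B gives the details. ∎

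## V. Emphasis on Estimation

Since the value of a sample depends on the past, we optimize over short adaptive experiments instead of single actions.

Let $m=\lceil\log N\rceil$. A *plan* $(j,\rho)$ consists of a label $j$ and a deterministic switching rule $\rho$ for a block of $m$ samples. The rule $\rho$ may use only the samples of that block. Let $m\,I(j,\rho;\theta)$ be the Fisher matrix of the block when its first sequence has label $j$. Let $\mathcal K(\theta)$ be the convex hull of the matrices $I(j,\rho;\theta)$, and define
$$\gamma_N(\theta)=\sup_{M\in\mathcal K(\theta)}\Gamma(M),\qquad \gamma_N=\gamma_N(\epsilon),\qquad t^*=N/\sqrt{\gamma_N}.$$

The rule $\psi^\circ$ that replaces $\psi_{\rm e}$ is as follows.

1. *Pilot.* Sample $\lceil\sqrt N\rceil$ sequences once each. Round the estimator of Lemma 2 to a nearest point $\bar\epsilon$ of $N^{-1}\mathbb Z^2\cap(0,1)^2$.
2. *Design.* Choose a finite mixture of plans whose average matrix at $\bar\epsilon$ has $\Gamma$-value at least $\gamma_N(\bar\epsilon)-1/N$.
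3. *Reset.* Draw $(j,\rho)$ from the mixture, and let $k=\lfloor m^{1/4}\rfloor$. Take $k$ samples from each successive new sequence. Stop when their average $Z$-value is at distance less than $1/2$ from $j$, or when $k$ sequences have been tried.
4. *Block.* Run $\rho$ with fresh samples, starting from the current sequence. Return to step 3.

If $\Phi(\psi^\circ)$ calls on $\psi^\circ$ again after its learning time, any action may be taken.

**Theorem 2:** Both $\gamma_N$ and $1/\gamma_N$ are $O_P(1)$. Furthermore:

(a) For every switching rule and every stopping time $\nu\le bN$, we have $1/R_\nu\le\nu\gamma_N+o_P(N)$.

(b) $\nu_{\psi^\circ}\le t^*+o_P(N)$.

*Proof:* Every rule acts on each block as a mixture of plans, and $\psi^\circ$ reproduces a nearly best mixture. Appendix C gives the details. ∎

## VI. Combined Search and Estimation

We can now prove the corrected form of [1, Theorem 6].

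**Theorem 3:** Under the assumptions of Section II:

(a) Every strategy $\hat\Phi$ satisfies $\mathscr C_{\hat\Phi}/c_{\rm s}\ge2t^*-o_P(N)$.

(b) $\Phi(\psi)$ is optimal if and only if $\nu_\psi\le t^*+o_P(N)$.

(c) $\Phi(\psi^\circ)$ is optimal.

*Proof:* Let $\hat\Phi$ stop at $\hat\tau$. On $\{\hat\tau\le bN\}$, Theorem 2(a) gives
$$\frac{\mathscr C_{\hat\Phi}}{c_{\rm s}}\ge N^2R_{\hat\tau}+\hat\tau\ge N^2R_{\hat\tau}+\frac1{\gamma_NR_{\hat\tau}}-o_P(N)\ge2t^*-o_P(N).$$
On the complement, $\mathscr C_{\hat\Phi}/c_{\rm s}>bN$. For large $b$ this exceeds $2t^*$ outside an event of arbitrarily small probability. This proves (a).

If $\nu_\psi\le t^*+o_P(N)$, Theorem 1 gives $\mathscr C_{\Phi(\psi)}/c_{\rm s}\le 2t^*+o_P(N)$. Since $N/t^*=O_P(1)$, part (a) yields (5). Together with Theorem 2(b), this proves (c).

Conversely, suppose $\Phi(\psi)$ is optimal. Comparison with $\Phi(\psi^\circ)$ gives $\mathscr C_{\Phi(\psi)}/c_{\rm s}\le2t^*+o_P(N)$. The left side is at least $\nu_\psi$, so $\nu_\psi=O_P(N)$. Theorem 1 now gives $\nu_\psi\le t^*+o_P(N)$. ∎

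## VII. Application to an Erasure Model

We now show that $\psi_{\rm e}$ had to be replaced. Take the uniform prior and the following distributions.

| | $Y=-1$ | $Y=0$ | $Y=1$ |
|---|---|---|---|
| $F_0$ | 0.099 | 0.9 | 0.001 |
| $F_1$ | 0.001 | 0.9 | 0.099 |

Spreading each value uniformly over the unit interval centered at it gives an equivalent model with densities.

The matrices in (4) can be read in two ways. The notation and proofs of [1] treat them as continuous, positive definite functions of $\theta$ alone. By strict convexity, $p^*$ is then continuous wherever $\mathcal I^0\ne\mathcal I^1$. With ties resolved by a fixed value, it is continuous on a dense open set. Alternatively, the expectations defining the matrices may be conditioned on $\mathcal F_t$. The next theorem covers both readings.

**Theorem 4:** In this model, $\Phi(\psi)$ is not optimal in either of the following cases.

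(a) $\psi$ switches with probability $p_t(\hat\epsilon_{\rm ML}(t))$, where the deterministic functions $p_t$ are equicontinuous at a dense set of points.

(b) $\psi=\psi_{\rm e}$, with the Fisher matrices conditioned on $\mathcal F_t$.

*Proof:* In case (a), the rule "switch after each nonzero sample" learns strictly faster on an open set of parameters. In case (b), $\psi$ has positive probability of never leaving the first sequence. Appendix D gives the details. ∎

*Remark 1:* The example satisfies Assumptions 1–3 and 5 of [1]. Taken literally, Assumptions 4 and 6 of [1] hold in no instance of the model. Indeed, the first sample carries no information about $\epsilon_1$, and the left side of [1, Eq. (16)] is at least a Kullback–Leibler divergence. We do not count the resulting vacuity as a proof. Those assumptions are meant to ensure identifiability and ML consistency as more sequences are visited, and Lemma 2 supplies both.

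## VIII. Conclusion

Under the assumptions of Section II, the stopping, search, and terminal rules of [1] are optimal exactly when the estimation phase ends by time $t^*+o_P(N)$. The randomized rule of [1] can miss this deadline, while $\psi^\circ$ meets it. We make no claim that the design step of $\psi^\circ$ is computationally efficient.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* Let $\sigma(x)=1/(1+e^{-x})$. Let $A_i\in[-\infty,\infty]$ be the total log-likelihood ratio of the visit to sequence $i$; it does not involve $\theta$. Let $x_i(\theta)$ be the log-odds of $\mathsf T_i=1$ on arrival at that sequence. Then $x_1=\varphi(\theta,-\infty)$ and
$$x_{i+1}=\varphi(\theta,x_i+A_i),\qquad \varphi(\theta,x)=\log\frac{\theta_0+\theta_1e^x}{1-\theta_0+(1-\theta_1)e^x}.$$
The function $\varphi$ is smooth in $(\theta,\sigma(x))$, so its derivatives of each order are bounded. Also, $\partial_x\varphi$ is a difference of two values of $\sigma$ at arguments a bounded distance apart. Hence $|\partial_x\varphi|\le1-c$.

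For a derivative $D$ of order $r$, the chain rule gives $Dx_{i+1}=\partial_x\varphi\cdot Dx_i$ plus a polynomial, with bounded coefficients, in the derivatives of $x_i$ of orders $1,\dots,r-1$. Induction on $r\le3$ bounds $Dx_i$ uniformly in $i$.

A run of samples from sequence $i$ contributes
$$h=\log\big(\sigma(z)L_1+\sigma(-z)L_0\big),$$
where $z$ is the log-odds before the run and $L_j$ is its likelihood under $F_j$. None of $z-x_i$, $L_0$, $L_1$ involves $\theta$. Thus
$$\nabla h=\big[\sigma(z+\log(L_1/L_0))-\sigma(z)\big]\nabla x_i,\tag{8}$$
which proves (a).

For (b), compute $y=\log(L^1/L^0)$ backward through the block. The recursion has the same form, with $\varphi$ replaced by $\log\frac{1-\theta_1+\theta_1e^x}{1-\theta_0+\theta_0e^x}$. Hence $\nabla y$ is bounded. With $z$ the log-odds before the block,
$$e^{\ell_{u+m}-\ell_u}=\sigma(z)L^1+\sigma(-z)L^0=L^1\frac{\sigma(z)}{\sigma(z+y)}.$$
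Since $\log\sigma$ is 1-Lipschitz, (b) follows for $j=1$. A factor with argument $+\infty$ is simply constant. The case $j=0$ is symmetric.

Finally, condition on $\epsilon$ and all the $U_t$, and force a switch at every step after time $bN$. Given the past, both a single sample and a whole visit have a law that is a mixture of two laws free of $\theta$. Differentiating the total mass shows that $\nabla h$ and $\nabla^2h+\nabla h\nabla h^\top$ have conditional mean zero. They are bounded by (a). Doob's inequality, applied over samples and over visits, gives the remaining claims. The unfinished visit contributes $O(1)$. ∎

*Proof of Lemma 2:* Let $Z_i$ be the value of $Z$ at the first sample of sequence $i$. Put $Z_i^1=Z_i$ and $Z_i^0=1-Z_i$, and define
$$W_j=\sum_{i<k}Z_i^j,\qquad \check\epsilon_j=\frac1{W_j}\sum_{i<k}Z_i^jZ_{i+1},\qquad D_j=\sum_{i<k}Z_i^j(Z_{i+1}-\epsilon_j).$$
Set $\check\epsilon_j=0$ if $W_j=0$. Otherwise, $\check\epsilon_j-\epsilon_j=D_j/W_j$.

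The $i$th term of $D_j$ has mean zero given $\epsilon$ and the labels and data of sequences $1,\dots,i-1$. Thus the even terms and the odd terms each form martingale differences, bounded independently of $\epsilon$. Azuma's inequality gives $\mathbb E D_j^6=O(k^3)$. Doob's inequality then gives $\sup_t\mathbb E[D_j^6\mid\mathcal F_t]=O_P(k^3)$.

The ratio $W_j/k$ tends to the stationary probability of label $j$, which is almost surely positive. Moreover, $W_j$ is known once $s_t\ge k$. Both displayed bounds follow.

Now let $\theta$ be the ML or MAP estimate at a time $t\le bN$ with $s_t\ge k=\lceil aN\rceil$. Its likelihood is at least $c$ times the maximum, because $g$ is bounded above and below. The likelihood is a nonnegative combination of products of $s_t$ transition probabilities. On the square
$$Q=(1-1/N)\theta+[0,1/N]^2,$$
each transition probability is at least $1-1/N$ times its value at $\theta$. Hence $Q$ has posterior mass at least $cN^{-2}$, and
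$$cN^{-2}\operatorname{dist}(\check\epsilon,Q)^6\le\mathbb E[|\check\epsilon-\epsilon|^6\mid\mathcal F_t]=O_P(N^{-3}).$$
Since $\theta\in Q$, we obtain $\theta=\check\epsilon+o_P(1)=\epsilon+o_P(1)$, uniformly. ∎

*Proof of Lemma 3:* We begin with a deterministic fact. Let $\mu_n$ be probability measures on $\mathbb R^2$ with bounded second moments. Suppose their densities satisfy
$$\log\frac{p_n(h)}{p_n(0)}=h^\top v_n-\tfrac12h^\top M_nh+o(1)\tag{9}$$
locally uniformly, where $v_n$ and $M_n\succeq0$ are bounded. Then
$$1/\operatorname{tr}\operatorname{Cov}\mu_n\le\Gamma(M_n)+o(1),$$
with equality if the sixth moments are bounded.

To see this, pass to a subsequence on which $v_n\to v$, $M_n\to M$, and $p_n(0)\to p\in[0,\infty]$. Unit mass and tightness force $0<p<\infty$, and force $p\exp(h^\top v-h^\top Mh/2)$ to be a probability density. Therefore $M\succ0$, and $\mu_n$ converges weakly to a Gaussian law with covariance $M^{-1}$. The means converge, and the second moments are lower semicontinuous. They converge when the sixth moments are bounded. This proves the fact.

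Let $\mu_t$ be the image of the posterior under $\theta\mapsto\sqrt N(\theta-\epsilon)$. Then $\operatorname{tr}\operatorname{Cov}\mu_t=NR_t$. Taylor's formula, Lemma 1, and the continuity of $g$ give (9) uniformly, with $v=S_t/\sqrt N$, $M=J_t/N$, and remainder $o_P(1)$.

For (b), Lemma 2 bounds the sixth moments of $\mu_t$ by $O_P(1)$, uniformly over $s_t\ge aN$.

For (a), the ratio $|\epsilon-\mathbb E[\epsilon\mid\mathcal F_\nu]|^2/R_\nu$ has mean one. Hence $\mu_\nu$ has second moment $NR_\nu\cdot O_P(1)$. If (a) fails by $\delta N$, then $NR_\nu\le1/\delta$, so this moment is $O_P(1)$ on the event of failure.

Suppose either claim failed by $\delta N$ with probability bounded away from zero along a subsequence. We could then select failing outcomes and times along which the $O_P(1)$ quantities stay bounded and the remainder vanishes locally uniformly. This contradicts the deterministic fact. ∎

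## Appendix B: Proof of Theorem 1

*Step 1 (drift):* Let $0<\alpha\le\eta<1/4$. Call a time $t$ *regular* if rule (3) is in use and
$$\pi_t<1-\alpha,\qquad \tilde\epsilon(t)\in[2\eta,1-2\eta]^2,\qquad \mathbb E[|\epsilon-\tilde\epsilon(t)|\mid\mathcal F_t]\le\eta^3d^2/16 .$$
Regularity is $\mathcal F_t$-measurable. Put $G(x)=-\log(1-x+\alpha)$. At a regular time, let $q=\mathbb P(\mathsf T_{s_{t+1}}=1\mid\mathcal F_t)$.

If the rule stays, then $q=\pi_t\ge\tilde q_t\ge2\eta$. If it switches, then $q=\mathbb E[\epsilon_{\mathsf T_{s_t}}\mid\mathcal F_t]$. This is within $\eta^3d^2/16$ of $\tilde q_t$, which exceeds $\pi_t$ and lies in $[2\eta,1-2\eta]$. Since $G'\le1/\eta$ on $[0,1-\eta]$, in both cases
$$\eta\le q\le1-\alpha,\qquad G(q)\ge G(\pi_t)-\eta^2d^2/16 .$$

Let $w=(q-\pi_{t+1})/(1-q+\alpha)$. By Bayes' formula, $\mathbb E[w\mid\mathcal F_t]=0$ and
$$\mathbb E[|w|\mid\mathcal F_t]=\frac{q(1-q)d}{1-q+\alpha}\ge\frac{\eta d}2 .$$
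Pinsker's inequality for the density $1+w$ gives
$$\mathbb E[G(\pi_{t+1})\mid\mathcal F_t]-G(q)=\mathbb E[-\log(1+w)\mid\mathcal F_t]\ge\eta^2d^2/8 .$$
So $G(\pi_t)$ has drift at least $\eta^2d^2/16$ at regular times. The range of $G$ has length $\log(1+1/\alpha)$. By optional stopping, a run of regular times that starts at a fixed time has expected length at most
$$16\log(1+1/\alpha)/(\eta d)^2 .\tag{10}$$

*Step 2 (stopping time):* Write $\nu=\nu_\psi$. By (2), $\tau\ge\nu$. Lemma 3(a) and (7) give
$$N^2/(\nu+1)\le1/R_\nu\le Cs_\nu+o_P(N).$$
We may therefore fix $a,b,\eta$ so that, outside an event of arbitrarily small probability,
$$aN\le s_\nu\le\nu\le(b-1)N,\qquad \epsilon\in[3\eta,1-3\eta]^2 .$$
Since $J_t$ increases, Lemma 3(b) gives $N^2R_t\le\nu+o_P(N)$ throughout $[\nu,bN]$.

Fix $\delta\in(0,1/4)$ and set $\alpha=c_{\rm sd}\,\delta/(2b)$. With probability tending to one, every $t\in[\nu+\delta N,bN]$ satisfies
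$$N^2R_t/(t+1)\le1-\delta/(2b).$$
At these times rule (3) is in use, and $\pi_t\ge1-\alpha$ implies (2). By Lemma 2, with probability tending to one, each such time is regular unless $\pi_t\ge1-\alpha$.

The bound (10) is $o(N)$. Apply it at the boundedly many times $\lceil j\delta N\rceil\le bN$. One of them lies in $[\nu+\delta N,\nu+2\delta N+1]$. Hence $\tau\le\nu+2\delta N+o_P(N)$. Since $\delta$ is arbitrary, $\tau=\nu+o_P(N)$.

*Step 3 (cost):* Multiplying (2) by $\tau+1$ gives $\mathscr C_{\Phi(\psi)}/c_{\rm s}\le2\tau+1$.

For the reverse bound, $J_\tau-J_{\nu-1}=o_P(N)$ because $J_t$ has bounded increments. Lemma 3(b) and the minimality of $\nu$ give
$$1/R_\tau=1/R_{\nu-1}+o_P(N)\le N^2/\nu+o_P(N).$$
Thus $\mathscr C_{\Phi(\psi)}/c_{\rm s}\ge N^2R_\tau+\tau\ge2\nu-o_P(N)$. ∎

## Appendix C: Proof of Theorem 2

*Step 1 (one block):* Condition on $\epsilon$, $\mathcal F_u$, and $U_{u+1},\dots,U_{u+m}$. Any switching rule then acts on the next $m$ samples as a deterministic rule $\rho$. Let $q_j$ be the conditional probability that the block starts with label $j$.

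By orthogonality of martingale increments, the conditional mean of $J_{u+m}-J_u$ is the second-moment matrix of $S_{u+m}-S_u$. This vector has $L^2$ norm $O(\sqrt m)$. By Lemma 1(b), it is within $C$ of $\nabla\log L^j$, where $j$ is the actual starting label. Therefore
$$\mathbb E[J_{u+m}-J_u\mid\cdots]=m\sum_jq_j\,I(j,\rho;\epsilon)+O(\sqrt m).\tag{11}$$
At $u=0$ both $q_j$ are at least $c$. Thus all the matrices $I(j,\rho;\epsilon)$, and hence $\gamma_N$, are bounded by $C$.

Each $L^j$ is a nonnegative combination of products of at most $m$ transition probabilities. Hence $|\nabla\log L^j|\le Cm$ and $|\nabla^2\log L^j|\le Cm^2$. Differentiating
$$mI=\int(\nabla\log L^j)(\nabla\log L^j)^\top L^j$$
shows that $I(j,\rho;\cdot)$ is locally $Cm^2$-Lipschitz, uniformly over plans.

*Step 2 (arbitrary rules):* Sum (11) over consecutive blocks. The centered block increments are martingale differences bounded by $Cm$, so their partial sums are $O_P(\sqrt{Nm})$. By convexity, $J_t$ is uniformly within $o_P(N)$ of $t\mathcal K(\epsilon)$. Hence $\Gamma(J_t)\le t\gamma_N+o_P(N)$, and Lemma 3(a) proves (a).

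For the rule that always switches, Lemma 2 gives $R_{\lceil N\rceil}=O_P(1/N)$. Part (a) then shows that $1/\gamma_N=O_P(1)$.

*Step 3 (the rule $\psi^\circ$):* Let $M$ be the average matrix, at $\epsilon$, of the chosen mixture. Since $m^2|\bar\epsilon-\epsilon|=O_P(m^2N^{-1/4})=o_P(1)$, the Lipschitz bound gives $\Gamma(M)=\gamma_N+o_P(1)$.

A reset takes at most $\sqrt m$ samples. It ends on label $j$ unless none of the next $k$ sequences has that label, or one of the $k$ averages errs by at least $1/2$. By Hoeffding's inequality, its conditional failure probability is at most $(1-c)^k+2ke^{-ck}=o(1)$.

Each cycle therefore takes $m(1+o(1))$ samples. By (11), it adds $m(M+o(1))$ to $J$ in conditional mean. As in Step 2, $J_t=tM+o_P(N)$ uniformly.

Fix $\delta>0$ and take $t=\lceil(1+\delta)t^*\rceil$. By (7), $N/s_t=O_P(1)$. Lemma 3(b) then gives
$$1/R_t=t\gamma_N+o_P(N)\ge(1+\delta)^2N^2/t-o_P(N).$$
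Hence $\nu_{\psi^\circ}\le t$ with probability tending to one, which proves (b). ∎

## Appendix D: Proof of Theorem 4

A learning time depends only on the sampling before it, so we may let each rule run forever.

*Case (a).* Call a nonzero sample a *vote*. Under any rule, the vote indicators are independent Bernoulli$(1/10)$ variables, independent of $\epsilon$ and the $U_t$.

Put $\theta^\circ=(\frac12,\frac12)$, $w_i=\tanh(A_i/2)$, and $w_0=-1$. At $\theta^\circ$ we have $x_i=0$ and $\partial_x\varphi=0$. By (8), the score of visit $i$ at $\theta^\circ$ is $w_i(1-w_{i-1},1+w_{i-1})$. By Lemma 1, in the orthonormal basis $(1,\pm1)/\sqrt2$ and for $\epsilon$ near $\theta^\circ$,
$$J_t=2\sum_{i<s_t}w_i^2\begin{pmatrix}1&-w_{i-1}\\-w_{i-1}&w_{i-1}^2\end{pmatrix}+O(|\epsilon-\theta^\circ|\,t)+o_P(N).\tag{12}$$

*The competitor.* Let $\psi'$ switch exactly after each vote. Then $s_t/t\to1/10$, so Lemma 2 gives $\nu_{\psi'}=O_P(N)$. Here $w_i=\pm\beta$ with $\beta=0.98$, and the limiting average of the $w_i$ is $O(|\epsilon-\theta^\circ|)$.

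We have $5(\beta^{-2}+\beta^{-4})<11$. For $\epsilon$ near $\theta^\circ$, (12) and Lemma 3(b) therefore give $R_t\le11/t$ at $t=\lfloor3.4N\rfloor$, with probability tending to one. Since $3.4^2>11$, this implies $\nu_{\psi'}\le3.4N$. By Theorems 1 and 3(a),
$$t^*\le3.4N+o_P(N)\quad\text{for $\epsilon$ near $\theta^\circ$}.\tag{13}$$

*The randomized rule.* Put $t=\lfloor3.7N\rfloor$ and fix a small $\delta>0$. Choose a point of equicontinuity $\theta'$ and an open ball $\mathcal B$ around it. We may require that $\mathcal B$ lie within distance $\delta$ of $\theta^\circ$, and that $|p_u-p_u(\theta')|\le\delta$ on $\mathcal B$ for all $u$. We work on $\{\epsilon\in\mathcal B\}$, which has a fixed positive probability.

Let $V_i$ indicate that visit $i$ contains a vote by time $t$, and let $D=\sum_{i\ge2} V_{i-1}V_i$. Since $w_i^2\le V_i$, the leading matrix in (12) has diagonal entries at most $t/5+o_P(N)$ and $2D+2$.

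To bound $D$, realize the actual switches as $U_{u+1}\le p_u(\hat\epsilon_{\rm ML}(u))$. Compare them with the schedule that switches when $U_{u+1}\le p_u(\theta')$. Let $D'$ be the count obtained from this schedule and the same vote indicators.

This schedule is independent of the vote indicators. Given its visit lengths $n_i$, the visits contain votes independently, with probabilities $r_i=1-e^{-\lambda n_i}$, where $\lambda=\log(10/9)$. The Cauchy–Schwarz inequality gives $(\int_0^xe^{-v}dv)^2\le x/2$. So $D'$ has conditional mean
$$\sum_ir_{i-1}r_i\le\sum_ir_i^2\le\lambda t/2,$$
and its conditional variance is $O(t)$.

The first $\lceil\delta N\rceil$ visits contribute at most $\delta N+1$ to $D$. After them, Lemma 2 places the ML estimate in $\mathcal B$ with probability tending to one. From then on the two schedules disagree at most $2\delta t+o_P(N)$ times. Inserting or deleting one switch changes the count by at most two. Hence
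$$2D\le\lambda t+C\delta N+o_P(N).$$

For any positive definite $J$, we have $\operatorname{tr}J^{-1}\ge1/J_{11}+1/J_{22}$. Also, $5+1/\lambda>14.4$. For small $\delta$, (12) therefore gives $\Gamma(J_t)\le t/14+o_P(N)$. If $\nu_\psi\le t$, Lemma 3(a) yields
$$\frac{N^2}{t+1}\le\frac1{R_{\nu_\psi}}\le\frac t{14}+o_P(N).$$
The probability of this tends to zero, because $3.7^2<14$. Thus $\nu_\psi>3.7N$ with conditional probability tending to one on $\{\epsilon\in\mathcal B\}$. By (13) and Theorem 3(b), $\Phi(\psi)$ is not optimal.

*Case (b).* Let $\Lambda_t$ be the likelihood ratio of the first $t$ samples of sequence 1. Under $F_1$, $\log\Lambda_t$ is a random walk with positive drift. So for some $c>0$, the event that $\Lambda_t\ge e^{ct}$ for all $t\ge1$ has positive probability.

On this event, while $s_t=1$, the likelihood is proportional to $1-\theta_0+\theta_0\Lambda_t$. Every ML estimate therefore has $\theta_0=1$. At such a point the conditional Fisher matrices are
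$$\mathcal I^0=\chi(1)\,uu^\top,\qquad \mathcal I^1=\chi(\theta_1)\,vv^\top,$$
where
$$u=(\Lambda_t^{-1},0)^\top,\qquad v=((\theta_1-1)\Lambda_t^{-1},1)^\top,\qquad \chi(q)=\int\frac{(f_1-f_0)^2}{qf_1+(1-q)f_0}.$$
Here $u$ and $v$ are the gradients of the probabilities that the current and the next label equal 1. They are linearly independent, and $\chi$ is bounded above and away from zero.

Since $\operatorname{tr}M^{-1}=\operatorname{tr}M/\det M$, the objective in (4) is proportional to $\operatorname{tr}\mathcal I^1/(1-p)+\operatorname{tr}\mathcal I^0/p$. Its minimizer satisfies
$$\frac{p}{1-p}=\sqrt{\frac{\operatorname{tr}\mathcal I^0}{\operatorname{tr}\mathcal I^1}}\le Ce^{-ct}.$$
These odds are summable, so with positive probability the rule never switches. In that case $\epsilon_1$ keeps its uniform prior, so $R_t\ge1/12$ and $\nu_\psi\ge N^2/12-1$. By Theorem 3(b), $\Phi(\psi)$ is not optimal. ∎
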